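\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\set}[1]{\left\{#1\right\}}

\title{Counting Inverses of Stieltjes Transforms by Partial Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $G_\mu$ be the Stieltjes transform of a compactly supported positive measure with a piecewise Sobolev density. Chen and Olver bounded the number of solutions of $G_\mu(z)=\zeta$ by half the largest number of times that a horizontal line of positive height meets the graph of the density, with its jumps filled in. We give a short proof based on one partial fraction expansion and the sign of one polynomial. It applies to every non-zero, non-negative integrable density that is continuous except at finitely many points, where it has possibly infinite one-sided limits. The main step needs no continuity and bounds the number of solutions by the number of connected components of the set where the density exceeds $|\im\zeta|/\pi$.
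\end{abstract}

\section{Introduction}
\label{section:introduction}

Let $\mu$ be a non-zero finite positive Borel measure on $\R$ and let $\Gamma$ be its support. The Stieltjes transform of $\mu$ is the analytic function
\begin{equation}
    G_\mu(z)=\int_\R\frac{\dd\mu(x)}{z-x},\qquad z\in\C\setminus\Gamma .
\end{equation}
We call the solutions of $G_\mu(z)=\zeta$ the \textit{inverses} of $\zeta$, and we always count them with multiplicity. They are needed in free probability, where the free convolution of two measures is found by adding their $R$-transforms $G_\mu^{-1}(\zeta)-1/\zeta$ near the origin \cite{voiculescu}. Numerical methods built on this fact \cite{olvernadakuditi} must allow for a point having several inverses, and an a priori bound on their number tells a root finder how many to look for.

In \cite{chenolver} Chen and Olver obtained such a bound in the form of a \textit{horizontal line test}. If $\mu$ has compact support and a density $\rho\in W^{1,p}(\R)$ with $1<p<\infty$, then the number of inverses is at most half the largest number of components of a level set $\set{\rho=y}$ with $y>0$. Any nowhere dense set of levels may be ignored. Their proof applies the argument principle to the curve traced by the boundary values of $G_\mu$. It uses the Sokhotski--Plemelj theorem to identify this curve, the H\"older and Sobolev regularity of the Hilbert transform to show that it is continuous and rectifiable, and the open mapping theorem to reach the points lying on it. Two further approximation arguments, based on weak convergence and Hurwitz's theorem, admit densities with jumps and with unbounded behaviour at the edges of the support.

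This is the only proof of the general bound that we know of, but there are related older results. A unimodal measure has a Stieltjes transform that is univalent in the upper half-plane; see \cite[Theorem 6.23]{fhs}, where the result is traced to work of Khintchine, Kaplan, and Hengartner and Schober. Analytic functions whose imaginary part changes sign a given number of times on a circle are also a classical subject in the theory of multivalent functions \cite{robertson,goodmanrobertson}.

In this paper, we prove all three versions of the test \cite[Theorems 3.7, 4.3 and 4.4]{chenolver} at once, with no boundary values, winding numbers or approximation. If a non-real $\zeta$ has $n$ inverses and $y=|\im\zeta|/\pi$, then partial fractions show that $\rho-y$ is orthogonal, with respect to a positive weight, to all polynomials of degree at most $2n-2$. If $\set{\rho>y}$ consisted of fewer than $n$ intervals, one of these polynomials would follow the sign of $\rho-y$, which is impossible. The test then follows by an intermediate value argument.

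Both ingredients have precedents. Matching a sign with a polynomial is the standard way to locate the zeros of orthogonal polynomials \cite[Section 3.3]{szego}. The passage from interpolation conditions on a Stieltjes transform to orthogonality with a rational weight is basic in multipoint Pad\'e approximation, see for example \cite[Section 2]{baratchartyattselev}. The closest statement to our Lemma~\ref{lemma:identity} that we know is its counterpart on the unit circle, for distinct points, in Katsnelson \cite[Lemma 7]{katsnelson}. Our contribution is to observe that these two ingredients give the theorem of Chen and Olver directly. None of the cited results is used in the proofs.

The paper has the following structure. Section~\ref{section:preliminaries} fixes notation. Section~\ref{section:densities} contains the whole proof of the horizontal line test, and Section~\ref{section:general} adapts its main step to measures with a singular part.

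\section{Preliminaries}
\label{section:preliminaries}

Throughout, $\mu$ is a non-zero finite positive Borel measure on $\R$, not necessarily of compact support. Densities are Borel functions with values in $[0,\infty]$, and are taken to vanish outside $\Gamma$. Taking imaginary parts and differentiating under the integral sign give
\begin{align}
    \im G_\mu(z)&=-\im z\int_\R\frac{\dd\mu(x)}{|z-x|^2},\label{eq:imaginary}\\
    G_\mu^{(k-1)}(z)&=(-1)^{k-1}(k-1)!\int_\R\frac{\dd\mu(x)}{(z-x)^k},\qquad k\geq1.\label{eq:derivatives}
\end{align}
Hence the inverses of a point of the lower half-plane lie in the upper half-plane $\C^+$, while the inverses of a real point are real and, by \eqref{eq:derivatives} with $k=2$, simple. Since $G_\mu(\overline z)=\overline{G_\mu(z)}$, the points $\zeta$ and $\overline\zeta$ have equally many inverses.

The following two notions are taken from \cite{chenolver}.

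\begin{definition}[Number of components]
    For $A\subset\R$, we write $C(A)\in\set{0,1,2,\dots}\cup\set{\infty}$ for the number of connected components of $A$. Each component is an interval, possibly a single point.
\end{definition}

\begin{definition}[Levels of the modified graph]
    \label{definition:level}
    We call $\rho$ \textit{piecewise continuous} if it is finite and continuous outside a finite set, and the one-sided limits $\rho(x-)$ and $\rho(x+)$ exist in $[0,\infty]$ at every $x\in\R$. For such $\rho$ and $y>0$ we put
    \begin{equation*}
        L_y=\set{x\in\R:\min(\rho(x-),\rho(x+))\leq y\leq\max(\rho(x-),\rho(x+))}.
    \end{equation*}
\end{definition}

Thus $L_y$ is the section at height $y$ of the \textit{modified graph} $\mathcal G(\rho)$ of \cite{chenolver}, in which jumps are filled in by vertical segments. If $\rho$ is continuous then $L_y=\set{\rho=y}$.

\section{Bounds on inverses for measures with a density}
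\label{section:densities}

We first show that inverses force $\mu$ to integrate certain rational functions exactly as a multiple of Lebesgue measure does.

\begin{lemma}
    \label{lemma:identity}
    Let $\im\zeta=-\pi y<0$. Let $z_1,\dots,z_n\in\C^+$ be inverses of $\zeta$, each listed no more often than its multiplicity, and put $P(x)=\prod_{j=1}^n(x-z_j)$. Then every real polynomial $q$ of degree at most $2n-2$ satisfies
    \begin{equation}
        \label{eq:identity}
        \int_\R\frac{q(x)}{|P(x)|^2}\dd\mu(x)=y\int_\R\frac{q(x)}{|P(x)|^2}\dd x .
    \end{equation}
\end{lemma}

\begin{proof}
    Let $w$ run over the distinct zeros of $P$, with orders $n_w$. Expanding in partial fractions and pairing conjugate terms, we have for real $x$
    \begin{equation*}
        \frac{q(x)}{|P(x)|^2}=\re\sum_w\sum_{k=1}^{n_w}\frac{c_{w,k}}{(w-x)^k}.
    \end{equation*}
    The left side is $O(x^{-2})$ at infinity, so $\sum_w c_{w,1}=\I s$ for some real $s$. For $1\leq k\leq n_w$,
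    \begin{equation*}
        \int_\R\frac{\dd\mu(x)}{(w-x)^k}=
        \begin{cases}\zeta&k=1,\\0&k\geq2,\end{cases}
        \qquad
        \lim_{R\to\infty}\int_{-R}^R\frac{\dd x}{(w-x)^k}=
        \begin{cases}-\pi\I&k=1,\\0&k\geq2,\end{cases}
    \end{equation*}
    the first by \eqref{eq:derivatives} and the second by direct integration. The integral on the left of \eqref{eq:identity} is therefore $\re(\I s\zeta)=\pi sy$, and the integral on the right is $\re(\I s\cdot(-\pi\I))=\pi s$.
\end{proof}

A suitable choice of $q$ now bounds the number of inverses at each point.

\begin{proposition}
    \label{proposition:superlevel}
    Let $\dd\mu=\rho(x)\dd x$, let $\zeta\in\C$ and put $y=|\im\zeta|/\pi$. Then $\zeta$ has at most $C(E)$ inverses, where $E=\set{x\in\R:\rho(x)>y}$.
\end{proposition}

\begin{proof}
    First let $y>0$. By conjugation we may take $\im\zeta<0$. Suppose that $C(E)=m<\infty$ and that $\zeta$ has at least $n=m+1$ inverses. Since $\rho$ is integrable, the components of $E$ are bounded. Let $a_i\leq b_i$ be their endpoints and set
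    \begin{equation}
        \label{eq:q}
        q(x)=\prod_{i=1}^m(x-a_i)(x-b_i),
    \end{equation}
    with $q=1$ if $m=0$. Then $q\leq0$ on $E$ and $q\geq0$ outside $E$, so $q\,(y-\rho)\geq0$ almost everywhere. As $\deg q=2n-2$, Lemma~\ref{lemma:identity} gives
    \begin{equation*}
        \int_\R\frac{q(x)\,(y-\rho(x))}{|P(x)|^2}\dd x=0 .
    \end{equation*}
    Hence $\rho=y$ almost everywhere on $\R$, which contradicts integrability.

    Now let $y=0$, and let $z_1<\dots<z_n$ be inverses of $\zeta$, which are real and simple. The set $E$ carries $\mu$, so it is non-empty and we may assume $n\geq2$. For $j<k$ we have
    \begin{equation*}
        0=\frac{G_\mu(z_j)-G_\mu(z_k)}{z_k-z_j}=\int_\R\frac{\dd\mu(x)}{(z_j-x)(z_k-x)}.
    \end{equation*}
    The integrand is negative between $z_j$ and $z_k$ and positive outside $[z_j,z_k]$, so $\mu$ has mass in both places. Thus $E$ meets each of the $n-1$ intervals $(z_j,z_{j+1})$, as well as the complement of $[z_1,z_n]$. Since $E\subset\Gamma$ contains no $z_j$, it follows that $C(E)\geq n$.
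\end{proof}

It remains to pass from the components of $E$ to the crossings of a slightly higher line.

\begin{theorem}[Horizontal line test]
    \label{theorem:main}
    Let $\mu$ be a non-zero finite positive measure with a piecewise continuous density $\rho$, and let $S\subset\R$ have empty interior. Then, for every $\zeta\in\C$, the number of solutions of $G_\mu(z)=\zeta$ in $\C\setminus\Gamma$, counted with multiplicity, is at most
    \begin{equation*}
        N=\frac12\sup_{y>0,\ y\notin S}C(L_y).
    \end{equation*}
\end{theorem}

\begin{proof}
    Replacing $\rho(x)$ by $\rho(x+)$ changes neither $\mu$ nor the sets $L_y$, so we take $\rho$ to be right-continuous. Suppose that $\zeta$ has at least $n\geq1$ inverses and put $y_0=|\im\zeta|/\pi$. By Proposition~\ref{proposition:superlevel}, the set $\set{\rho>y_0}$ has at least $n$ components. So there are points $x_1<x_2<\dots<x_{2n-1}$ with $\rho(x_j)>y_0$ for odd $j$ and $\rho(x_j)\leq y_0$ for even $j$. Choose $y\notin S$ with
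    \begin{equation*}
        y_0<y<\min_{j\text{ odd}}\rho(x_j).
    \end{equation*}
    By integrability there are also points $x_0<x_1$ and $x_{2n}>x_{2n-1}$ at which $\rho<y$. Thus $\rho-y$ alternates strictly in sign along $x_0,\dots,x_{2n}$. After moving these points slightly to the right, we may assume that $\rho$ is continuous at each of them, so that none lies in $L_y$.

    Each of the $2n$ intervals $(x_{j-1},x_j)$ meets $L_y$. Indeed, if $\rho(x_{j-1})<y$, then the point $t=\inf\set{x>x_{j-1}:\rho(x)\geq y}$ lies in this interval and satisfies $\rho(t-)\leq y\leq\rho(t+)$. If $\rho(x_{j-1})>y$, the same holds with the inequalities between $\rho$ and $y$ reversed. Hence $C(L_y)\geq2n$, and so $n\leq N$.
\end{proof}

A nowhere dense set has empty interior, so Theorem~\ref{theorem:main} contains each of the three theorems of Chen and Olver:
\begin{itemize}
    \item In \cite[Theorem 3.7]{chenolver} the density is the continuous representative of an element of $W^{1,p}(\R)$, and $L_y=\set{\rho=y}$.
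    \item In \cite[Theorem 4.3]{chenolver} it lies in $W^{1,p}(a,b)$ and vanishes outside $[a,b]$, so it is continuous apart from possible jumps at $a$ and $b$.
    \item In \cite[Theorem 4.4]{chenolver} it is continuous inside each of finitely many intervals and may be unbounded at their ends. The existence of one-sided limits there is part of the definition of the modified graph used in that statement.
\end{itemize}

\begin{remark}
    For compactly supported H\"older densities, \cite[Proposition 3.3]{chenolver} gives the bound $\frac12C(\set{\rho=y})$ at the single level $y=|\im\zeta|/\pi>0$, provided that $\zeta$ avoids the boundary curve of $G_\mu$. Lemma~\ref{lemma:identity} gives this bound for every continuous, compactly supported density and every non-real $\zeta$. If $\set{\rho=y}$ has finitely many components, let $q$ be the monic polynomial with one simple zero in each component across which $\rho-y$ changes sign. Since $\rho<y$ near $\pm\infty$, the degree of $q$ is even and $q\,(y-\rho)\geq0$. As before, $n$ inverses rule out $\deg q\leq2n-2$, so $2n\leq\deg q\leq C(\set{\rho=y})$.
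\end{remark}

\begin{example}[A Jacobi measure]
    The density $\rho(x)=\frac5{16}(1+14x^2)(1-x^2)^2$ on $[-1,1]$ is studied numerically in \cite[Section 6.1]{chenolver}. Its interior turning points are a local minimum $\rho(0)=\frac5{16}$ and two maxima of height $\frac{625}{784}$. By Proposition~\ref{proposition:superlevel}, every $\zeta$ has at most two inverses. It has at most one if $|\im\zeta|<\frac{5\pi}{16}$, and none if $|\im\zeta|\geq\frac{625\pi}{784}$.
\end{example}

\section{Bounds for measures with a singular part}
\label{section:general}

Point masses are treated in \cite{chenolver} by approximating them with narrow peaks. Since Lemma~\ref{lemma:identity} does not require a density, we can include them directly.

\begin{theorem}
    \label{theorem:singular}
    Let $\dd\mu=\rho(x)\dd x+\dd\mu_s$ be the Lebesgue decomposition of a non-zero finite positive measure, and let $T\subset\Gamma$ be a Borel set of Lebesgue measure zero that carries $\mu_s$. Let $\zeta\in\C$ and $y=|\im\zeta|/\pi$. Then $\zeta$ has at most $C(E)$ inverses, where $E=\set{\rho>y}\cup T$.
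\end{theorem}

\begin{proof}
    If $y=0$, then $E\subset\Gamma$ and $E$ carries $\mu$, which is all that the proof of Proposition~\ref{proposition:superlevel} used in that case. If $y>0$, take $\im\zeta<0$ and suppose that $C(E)=m<\infty$ and that $\zeta$ has at least $m+1$ inverses. The set $E$ has finite Lebesgue measure, so we can define $q$ from its components by \eqref{eq:q}. Then $q\,(y-\rho)\geq0$ almost everywhere and $q\leq0$ on $T$. Lemma~\ref{lemma:identity} gives
    \begin{equation*}
        0\leq\int_\R\frac{q(x)\,(y-\rho(x))}{|P(x)|^2}\dd x=\int_T\frac{q(x)}{|P(x)|^2}\dd\mu_s(x)\leq0 .
    \end{equation*}
    Again $\rho=y$ almost everywhere, contradicting integrability.
\end{proof}

\begin{example}[Point measures]
    If $\mu$ consists of $k$ atoms, we take $\rho=0$ and $T=\Gamma$ and obtain at most $k$ inverses, as in \cite[Example 4.2]{chenolver}. The bound is attained at every $\zeta\neq0$, because $G_\mu$ is a rational function of degree $k$ that vanishes at infinity.
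\end{example}

\section{Conclusion}
\label{section:conclusion}

We have derived the horizontal line test from the identity \eqref{eq:identity}, applied to a single polynomial. The Sobolev and compact support hypotheses of \cite{chenolver} turn out to be unnecessary: the test holds for every non-zero, non-negative integrable density that is piecewise continuous in the sense of Definition~\ref{definition:level}. Continuity enters only in the last step, where components of a superlevel set are converted into crossings of a line. The bounds need not be attained for a given measure. For instance, the test allows two inverses for the arcsine law, whose Stieltjes transform is univalent, as already noted in \cite{chenolver}.

\end{document}
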